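\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\INR}{\mathtt{INR}}
\newcommand{\Csum}{C_\Sigma}

\begin{document}

\title{Asymptotic Sum-Capacity of Shadowed Interference Networks with Rician and Other Fast Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$-user Gaussian interference networks with full channel knowledge, whose cross gains undergo independent shadowing that can be arbitrarily deep. Each fading coefficient is the sum of a bounded static part and a circularly symmetric fast part with finite fourth moment. When the static part is not identically zero, as in Rician fading, we find the exact limit of the per-user capacity $\Csum/n$ at every SNR. The limit is the value of a coupling problem for the modulus of the fast part, and the static part contributes nothing to it. Without a static part we give upper and lower bounds. For Rayleigh fading with direct SNRs of at least $10.1$ dB, these differ by at most $0.01$ nat per user.

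The rates are achieved by pairing time slots, following Nazer et al.\ and Geng and Jafar. The new part is the converse, which applies to all codes and rests on a dimension-free Fisher information inequality for sums of many weak signals.
\end{abstract}

\section{Introduction}

The sum-capacity $\Csum$ of a large random interference network is well understood when fast fading only rotates each signal by a uniform phase. Two results for that setting are the following.

\begin{theorem}[Jafar \cite{jafar}]
If every direct link has $\SNR$ equal to $s$, and the $\INR$s are IID with $s$ in their support, then $\Csum/n\to\frac12\log(1+2s)$ in probability.
\end{theorem}

\begin{theorem}[Aldridge, Johnson and Piechocki \cite{ajp}]\label{thm:ajp}
For spatially separated IID node positions and power law attenuation, $\Csum/n\to\frac12\EE\log(1+2\SNR)$ in probability.
\end{theorem}

In both cases the ergodic interference alignment of Nazer, Gastpar, Jafar and Vishwanath \cite{nazer} is asymptotically optimal. The authors of \cite{ajp} need circular symmetry of the fading, fix its modulus for convenience, and ask which other networks have such a limit. We examine what happens when both restrictions on the fading are lifted.

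Our fading coefficients have the form $M+W$, where $M$ is static and $W$ is circularly symmetric and renewed in every time slot. A \emph{pairing} is any joint law for two copies $|W|,|W'|$ of the modulus. Put $A=\frac12(|W|+|W'|)$ and
\begin{equation}\label{eq:c}
 c(s)=\sup\ \tfrac12\,\EE\log(1+2sPA^2),
\end{equation}
where the supremum is over pairings and over random powers $P\ge0$, jointly distributed with $A$, such that $\EE P\le1$. Logarithms are natural.

Our results concern \emph{shadowed} networks, in which each cross gain contains an independent static factor, such as a log-normal one, that can be arbitrarily small. Section II gives the definition and the standing moment assumptions.

\begin{theorem}\label{thm:main}
Consider a shadowed network with $\PP(M\ne0)>0$. The rates $c(\SNR_j)$ are simultaneously achievable, and
\begin{equation}\label{eq:box}
 \sup_{\mathbf r\ \mathrm{achievable}}\ \frac1n\sum_{j=1}^n\big(r_j-c(\SNR_j)\big)^+\to0
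\end{equation}
in probability. In particular, $\Csum/n\to\EE\,c(\SNR)$ in probability.
\end{theorem}

This covers Rician fading with any positive Rician factor. Since $c$ does not involve $M$, the power in the static path is of no use. For example, if $|W|=\sigma$ is constant, the limit is $\frac12\EE\log(1+2\sigma^2\SNR)$, however strong that path is. By \eqref{eq:box}, no positive fraction of the users can gain a fixed amount, even if all the others give up their rates.

\begin{theorem}\label{thm:zero}
Consider a shadowed network with $M=0$. The rates $c(\SNR_j)$ are simultaneously achievable, and \eqref{eq:box} holds with $c$ replaced by the function $c^*$ defined in \eqref{eq:cstar}. If $W$ is standard complex Gaussian and $\SNR\ge32/\pi$ almost surely, then for every $\epsilon>0$, with probability tending to $1$,
\[ -0.01\le\frac{\Csum}{n}-\frac12\EE\log\Big(1+\frac\pi2\SNR\Big)\le\epsilon . \]
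\end{theorem}

For fast Rayleigh fading, the obvious extension $\frac12\EE\log(1+2\SNR|W|^2)$ of Theorem \ref{thm:ajp} is thus too small by between $0.15$ and $0.17$ nat at high SNR.

We claim no new idea in the direct part. Pairing time slots is due to \cite{nazer}. Geng and Jafar \cite{geng} paired slots with unequal direct gains, allowed asymmetric phases, and optimised the high-SNR offset of such schemes. Our contribution is to bound what all other schemes can do.

The converses in \cite{jafar,ajp,jap} use bottleneck links, on which one interferer is as strong as the desired signal. That equality does not survive independent fading of the moduli, and Jafar \cite{jafar} shows that coding across states can then evade bottlenecks. For Rayleigh fading with equal mean gains, Jeon, Wang and Gastpar \cite{jeon} obtain a gap of about $1.3$ bits per user, for every $n$. We know of no earlier exact limit at all SNRs when the moduli of all links fade independently. In place of bottleneck links we use the combined effect of many very weak links.

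Section II sets out the model. Sections III and IV prove the direct and converse parts, and Section V lists what remains open.

\section{Model}

\subsection{Static gain model}

\begin{definition}
A network is \emph{shadowed} if the following hold, with all marginal laws independent of $n$.
\begin{itemize}
\item The direct gains $\SNR_j$ are IID, with $\EE\log(1+\SNR)<\infty$.
\item For $i\ne j$, $\INR_{ij}=a_{ij}\xi_{ij}$. The $a_{ij}$ have a common law on $(0,\infty)$, and may be dependent.
\item The $\xi_{ij}\ge0$ are IID and independent of $(a_{ij})$, and $\PP(0<\xi_{ij}<x)>0$ for every $x>0$.
\end{itemize}
\end{definition}

The networks of Theorem \ref{thm:ajp}, with a positive attenuation function, become shadowed when each gain is multiplied by an independent log-normal factor. The time-invariant Rayleigh factor of \cite[Section V]{ajp} works equally well. Taking $a_{ij}=1$ gives Jafar's model with an $\INR$ law that accumulates at $0$.

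\subsection{Transmission model}

Receiver $j$ observes
\begin{multline*}
 Y_j[t]=\sqrt{\SNR_j}\,H_{jj}[t]x_j[t]\\
 +\sum_{i\ne j}\sqrt{\INR_{ij}}\,H_{ij}[t]x_i[t]+Z_j[t],
\end{multline*}
where the noise is IID standard complex Gaussian and
\[ H_{ij}[t]=M_{ij}+W_{ij}[t]. \]
The $M_{ij}$ are IID copies of a bounded complex random variable $M$. The $W_{ij}[t]$ are IID copies of a circularly symmetric $W$ with $0<\EE|W|^4<\infty$. These two families are independent of each other and of the variables in Section II-A. We write $\mu=\EE|W|$, and $\EE_W$ for expectation over the fast fading alone.

Messages are independent, there is no feedback, and every codeword satisfies $\sum_{t=1}^T|x_i[t]|^2\le T$. All nodes know all channel coefficients. The direct part needs this knowledge only causally, while the converse allows it in advance. Capacity is defined for each realisation of the static parameters, so $T\to\infty$ before $n\to\infty$.

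\subsection{The rate functions}

Let $\phi(x)=2\log x-1+x^{-2}$ for $x\ge1$, and $\phi(x)=0$ otherwise. This function is nondecreasing, Lipschitz and $C^1$. It is convex up to $\sqrt3$ and concave afterwards. For $\nu>0$ and $x\ge0$,
\begin{equation}\label{eq:phi}
 \phi_\nu(x):=\phi(x/\sqrt\nu)=\sup_{q\ge0}\{\log(1+qx^2)-\nu q\}.
\end{equation}
Pairings can be mixed, so $c$ is concave. It is also nondecreasing and $O(\sqrt s)$. By \eqref{eq:phi}, $\sup_s\{c(s)-\nu s\}=\frac12\sup\EE\phi_\nu(A)$, and concave duality gives
\begin{equation}\label{eq:dual}
 c(s)=\inf_{\nu>0}\Big\{\nu s+\tfrac12\sup_{\text{pairings}}\EE\phi_\nu(A)\Big\}.
\end{equation}
We also define
\begin{equation}\label{eq:cstar}
 c^*(s)=\inf_{\nu,\psi}\big\{\nu s+\tfrac12\EE\psi(|W|)\big\},
\end{equation}
over $\nu>0$ and convex Lipschitz functions $\psi\ge\phi_\nu$ on $[0,\infty)$. Jensen's inequality gives $c\le c^*$.

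\begin{lemma}\label{lem:eval}
If $s\mu^2\ge8$, then $c^*(s)\le\frac12\log(1+2s\mu^2)$. If $W$ is standard complex Gaussian, so that $\mu^2=\pi/4$, then $c(s)\ge\frac12\log(1+2s\mu^2)-0.0091$ for all $s$.
\end{lemma}

\begin{IEEEproof}
Let $y=1+2s\mu^2\ge17$, and let $\ell$ be the tangent to $\phi$ at $\sqrt y$. Then $\ell\ge\phi$ on $[\sqrt3,\infty)$ by concavity. Also $\ell(0)=\log y-3(1-1/y)\ge0$, so $\ell\ge\phi$ on $[0,\sqrt3]$ by convexity. The choice $\nu=\mu^2/y$, $\psi(x)=\ell(x/\sqrt\nu)$ in \eqref{eq:cstar} has value $\frac12\log y$.

For the second claim take $P=1$, $|W|^2=-\log u$ and $|W'|^2=-\log(1-u)$, with $u$ uniform on $(0,1)$. The function $x\log(1/x)/(1-x)$ increases on $(0,1)$, so $u|W|\le(1-u)|W'|$ for $u\le\frac12$. This says that $dA/du\le0$ there. By symmetry, $A^2\ge\log2$ everywhere. Since $\int_0^1\log u\log(1-u)\,du=2-\pi^2/6$, Cauchy--Schwarz gives
\[ \Var A\le\tfrac12\big(1+\sqrt{2-\pi^2/6}\,\big)-\tfrac\pi4<0.0126 . \]
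The second derivative of $\frac12\log(1+2sx^2)$ is at least $-x^{-2}$. Expanding about $\EE A=\mu$ therefore loses at most $\Var A/(2\log2)<0.0091$.
\end{IEEEproof}

\section{Proof: direct part}

We show that the rates $c(\SNR_j)$ are achievable for every $n$ and all values of the static parameters.

\begin{IEEEproof}
Fix a pairing for each user $j$, with mean modulus $A_j$. The best power $P_j$ is given by water-filling, so it is a bounded continuous function of $A_j$.

Construct two matrices $\mathbf W,\mathbf W'$, each distributed as $(W_{ij}[1])$, as follows. Their off-diagonal entries agree. Independently for each $j$, the entries $W_{jj},W'_{jj}$ have moduli drawn from user $j$'s pairing and opposite, uniformly distributed phases. Suppose that every transmitter repeats a symbol in two slots with these fading matrices. Subtraction removes all interference and all static terms:
\[ Y_j-Y_j'=\sqrt{\SNR_j}\,(W_{jj}-W_{jj}')x_j+Z_j-Z_j'. \]
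As $|W_{jj}-W'_{jj}|=2A_j$, this channel supports the rate $\frac12\log(1+2\SNR_jP_jA_j^2)$ per slot.

To find such pairs we quantise, as in \cite{nazer}. Divide the ball of radius $1/\eta$ in $\mathbb C^{n\times n}$ into finitely many cells of diameter at most $\eta$, and count its exterior as one more cell. Let $\pi_{\alpha\beta}=\PP(\mathbf W\in\alpha,\mathbf W'\in\beta)$. Both marginals of $\pi$ equal the law of a slot's cell. Using shared randomness, which can afterwards be fixed, we can therefore label each slot as a first slot of type $(\alpha,\beta)$, lying in $\alpha$, or a second slot of that type, lying in $\beta$. Each label has probability $\pi_{\alpha\beta}/2$. Match the $k$th first and $k$th second slots of each type. With high probability only $o(T)$ slots are unmatched.

On each type that avoids the exterior cell, user $j$ sends a Gaussian code whose power is the infimum of $P_j$ over that type. The residual interference has power $O(\eta^2)$ and is treated as noise. Letting $\eta\to0$, Fatou's lemma gives the rates $\frac12\EE\log(1+2\SNR_jP_jA_j^2)$, with the expectation taken over the pairing. Now optimise the pairings.
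\end{IEEEproof}

\section{Proof: converse part}

The argument has three steps. We first show that a sum of many weak signals has a Fisher information matrix close to a projection at some noise level. We use this to attach nearly aligned transmit and receive subspaces to an arbitrary code. Finally we optimise over those subspaces.

Put $D=2T$ and identify $\mathbb C^T$ with $\RR^D$, scaled so that the noise is standard and codewords satisfy $|X_i|^2\le D$. Write $H_{ij}$ for the matrix of multiplication by $(H_{ij}[t])_t$. For $D\times D$ matrices let $\tau=D^{-1}\tr$, $|B|=(B^*B)^{1/2}$, and
\[ \|B\|_q=(\tau|B|^q)^{1/q},\qquad \Lambda(B)=\tau\log(I+BB^*). \]
Projections are orthogonal, and $U^\perp=I-U$. We use H\"older's inequality for these norms freely. Since $\log(1+x^2)$ is $1$-Lipschitz, Mirsky's inequality for singular values \cite{bhatia} gives
\begin{equation}\label{eq:lip}
 |\Lambda(B)-\Lambda(B')|\le\|B-B'\|_1 .
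\end{equation}
Moving a constant factor from the fading to the gains changes neither the channel nor the values $c(\SNR_j)$ and $c^*(\SNR_j)$. So we may assume that $\EE_W\|H_{ij}\|_4^4\le1$.

\subsection{Sums of many weak signals}

Let $\mmse(X\mid O)$ denote the covariance \emph{matrix} of $X-\EE[X\mid O]$. For a square-integrable vector $S\in\RR^D$ and an independent standard Gaussian $Z$, let $K(S,t)$ be the covariance of $\EE[Z\mid S+\sqrt tZ]$. Then $0\preceq K\preceq I$, the Fisher information matrix of $S+Z$ is $K(S,1)$, and
\begin{equation}\label{eq:K0}
 I-K(S,t)=t^{-1}\mmse(S\mid S+\sqrt tZ).
\end{equation}
For independent summands we have the standard inequalities
\begin{align}
 K(S_1+S_2,t)&\preceq K(S_1,t),\label{eq:K1}\\
 K(S_1+\dots+S_q,qt)&\preceq q^{-1}\textstyle\sum_{i}K(S_i,t).\label{eq:K2}
\end{align}
For the first, reveal $S_2$. For the second, which is a form of Stam's inequality, write $Z=q^{-1/2}\sum_iZ_i$ and reveal every $S_i+\sqrt tZ_i$.

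The next lemma says that near-equality in both forces $K$ to be nearly a projection. Its Hermite step is borrowed from Fisher information proofs of the central limit theorem; see \cite{jb}.

\begin{lemma}\label{lem:proj}
Let $S_1,S_2,S_3$ be independent. Put $K_{12}=\frac12(K(S_1,t)+K(S_2,t))$, $K_3=K(S_3,2t)$ and $K_*=K(S_1+S_2+S_3,2t)$. Then
\[ \tr(K_3-K_3^2)\le4\tr(K_{12}+K_3-2K_*). \]
\end{lemma}

\begin{IEEEproof}
Write $Z=(Z_1+Z_2)/\sqrt2$ with $Z_1,Z_2$ independent standard Gaussians, and set
\begin{align*}
 u&=2^{-1/2}\textstyle\sum_{i=1}^2\EE[Z_i\mid S_i+\sqrt tZ_i],\\
 v&=\EE[Z\mid S_3+\sqrt{2t}Z],\\
 w&=\EE[Z\mid S_1+S_2+S_3+\sqrt{2t}Z].
\end{align*}
The vector $u$ is the conditional mean of $Z$ given $S_1+\sqrt tZ_1$, $S_2+\sqrt tZ_2$ and $S_3$. The vector $v$ is its conditional mean given $S_1$, $S_2$ and $S_3+\sqrt{2t}Z$. Either list determines the observation defining $w$. Hence $\EE|u-w|^2=\tr(K_{12}-K_*)$ and $\EE|v-w|^2=\tr(K_3-K_*)$, so
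\begin{equation}\label{eq:uv}
 \EE|u-v|^2\le2\tr(K_{12}+K_3-2K_*).
\end{equation}

Let $e=v-K_3Z$. Since $\EE[vZ^*]=K_3$, we have $\EE e=0$, $\EE[eZ^*]=0$ and $\EE|e|^2=\tr(K_3-K_3^2)$. Thus $\bar e(Z)=\EE[e\mid Z]$ has only Hermite components of degree at least $2$.

As $e$ is a function of $(S_3,Z)$, we have $\EE[e\mid S_i,Z_i]=\EE[\bar e(Z)\mid Z_i]$ for $i=1,2$. Conditioning on $Z_i$ multiplies the norm of a component of degree $k$ by $2^{-k/2}$. So each of these two independent centred vectors has mean square at most $\frac14\EE|e|^2$. Their sum is the $L^2$ projection of $e$ onto the vectors of the form $f_1(S_1,Z_1)+f_2(S_2,Z_2)$. The vector $u-K_3Z$ has this form, whence
\[ \EE|v-u|^2=\EE|e-(u-K_3Z)|^2\ge\tfrac12\EE|e|^2 . \]
Combine this with \eqref{eq:uv}.
\end{IEEEproof}

We now apply the pigeonhole principle across noise levels, in the spirit of Hochman's inverse theorem for entropy \cite{hochman}. It is essential that the bound does not depend on $D$.

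\begin{lemma}\label{lem:many}
Let $L\ge1$ be an integer, and let $S_1,\dots,S_N$ be independent, with $N\ge L^24^L$. Put $\Gamma_i=I-K(S_i,2^{-L})$. Then
\[ \frac1N\sum_{i=1}^N\tau\big(K(S_1+\dots+S_N,1)\,\Gamma_i\big)\le\frac9L . \]
\end{lemma}

\begin{IEEEproof}
For a set $\cA$ of indices, let $S_\cA$ be the sum of the $S_i$ over $\cA$, and $\Gamma_\cA$ the average of the $\Gamma_i$ over $\cA$. Let $\bar\Gamma$ be the average over all indices. Write $\kappa(m,t)$ for the mean of $\tau K(S_\cA,t)$ over sets of size $m$. By \eqref{eq:K2}, $\kappa(2m,2t)\le\kappa(m,t)$.

Apply Lemma \ref{lem:proj} to the sums over random disjoint sets of sizes $m,m,2m$. For a uniform set $\cA$ of size $2m$ and $K_\cA=K(S_\cA,2t)$, this gives
\[ \EE\,\tau(K_\cA-K_\cA^2)\le8\big(\kappa(m,t)-\kappa(4m,2t)\big). \]
Take $(m,t)=(L^24^l,2^{l-L})$ for $l=0,\dots,L-1$. The right sides telescope to at most $8$, so we can fix $l$ for which the left side is at most $8/L$.

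Apply \eqref{eq:K1} and \eqref{eq:K2} to each subset of $\cA$ of size $2^{l+1}$, and average. This gives $\Gamma_\cA\preceq I-K_\cA$, so $\EE\,\tau(K_\cA\Gamma_\cA)\le8/L$. The variance bound for a sample mean gives $\EE\|\Gamma_\cA-\bar\Gamma\|_2^2\le1/|\cA|\le L^{-2}$. Therefore $\EE\,\tau(K_\cA\bar\Gamma)\le9/L$.

Finally, let $q=1/(2t)=2^{L-l-1}$. Since $q|\cA|\le N$, we can apply \eqref{eq:K1} and \eqref{eq:K2} to $q$ random disjoint sets of size $|\cA|$. This gives $K(S_1+\dots+S_N,1)\preceq\EE K_\cA$, and the lemma follows.
\end{IEEEproof}

\subsection{Weak links}

Given an interval $\cI$, call the link $i\to j$, $i\ne j$, \emph{weak} if $\xi_{ij}\in\cI$. Let $\cE$ be the set of weak links, and $p=\PP(\xi_{ij}\in\cI)$. In what follows, informations and covariances are computed for a fixed realisation of the whole fading sequence, so the $X_i$ are independent.

\begin{lemma}\label{lem:linear}
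Let $\eta,\delta\in(0,1)$. There is an interval $\cI$ with $p>0$ such that, for all large $n$, the network has the following property with probability at least $1-\delta$. For every code, of any length, there are projections $U_j,V_j$ and matrices $F_j$ with $\|F_j\|_2\le1$, all depending on the fading, such that
\begin{equation}\label{eq:rate}
 \tfrac1TI(X_j;Y_j)\le\Lambda(U_jG_jV_jF_j)+2\eta(1+\|G_j\|_2)
\end{equation}
for every $j$, where $G_j=\sqrt{\SNR_j}H_{jj}$, and
\begin{equation}\label{eq:leak}
 \frac1{pn^2}\sum_{(i,j)\in\cE}\EE_W\|U_jH_{ij}V_i\|_1\le\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Q_i=(\omega,\sqrt\omega X_i+\tilde Z)$, with $\omega$ uniform on $[0,\eta]$ and $\tilde Z$ fresh standard noise. (Side information of small random strength is a known device; see \cite{montanari}.) Put
\begin{gather*}
 F_i=\mmse(X_i\mid Q_i)^{1/2},\qquad S_{ij}=\sqrt{\INR_{ij}}H_{ij}X_i,\\
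 K_j=K\big(\textstyle\sum_{i\ne j}S_{ij},1\big).
\end{gather*}
Let $V_i$ be the spectral projection of $F_i$ for $(\eta,\infty)$, and $U_j$ that of $K_j$ for $(\eta^3,\infty)$.

\emph{Proof of \eqref{eq:rate}.} Drop the index $j$. Write $Y=GX+N$, and let $N'=N+\eta^{-1}U^\perp Z'$ with $Z'$ fresh standard noise. De Bruijn's identity and \eqref{eq:K1} give
\[ h(N')-h(N)\le\tfrac12\eta^{-2}\tr(U^\perp K)\le\eta T. \]
Also $h(GX+N)\le h(GX+N')$. Hence
\[ I(X;Y)\le\eta T+I(X;GX+N')\le\eta T+I(X;Y'), \]
where $Y'=GX+Z+\eta^{-1}U^\perp Z'$ has the interference removed.

Next, $I(X;Y')\le I(X;Q)+I(X;Y'\mid Q)$, and $I(X;Q)\le\eta T$. The Gaussian entropy bound, applied to $Y'-G\EE[X\mid Q]$, gives
\[ I(X;Y'\mid Q)\le T\Lambda\big((U+\eta'U^\perp)GF\big), \]
with $\eta'=(1+\eta^{-2})^{-1/2}\le\eta$. The matrix here differs from $UGVF$ by $\eta'U^\perp GF+UGV^\perp F$, whose $1$-norm is at most $2\eta\|G\|_2$. Now use \eqref{eq:lip}.

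\emph{Proof of \eqref{eq:leak}.} Put $\beta=\delta\eta^4/5$, and make three choices in turn:
\begin{itemize}
\item $b\ge1$ with $\PP(a_{ij}\notin[1/b,b])\le\beta^2$;
\item $\gamma>0$ with $\eta^{-1/2}(2\gamma b)^{1/4}\le\beta$;
\item an integer $L\ge36b/(\gamma\beta^2)$ for which the interval $\cI=[\gamma2^{-L},\gamma2^{1-L})$ has $p>0$.
\end{itemize}
The last choice is possible because the network is shadowed. Let $\cE'$ consist of the weak links with $a_{ij}\in[1/b,b]$. By the law of large numbers and Markov's inequality, for large $n$ we have
\[ |\cE|\le2pn^2,\qquad|\cE\setminus\cE'|\le\beta pn^2 \]
with probability at least $1-\delta$. We work on this event, which does not depend on the code.

For $(i,j)\in\cE'$, the number $\gamma_{ij}=2^L\INR_{ij}$ lies in $[\gamma/b,2\gamma b]$. With fresh noise $Z''$, put
\[ O=\sqrt{\gamma_{ij}}H_{ij}X_i+Z'',\quad F_{ij}=\mmse(X_i\mid O,Q_i)^{1/2}. \]
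The square root is operator monotone, so $F_{ij}\preceq F_i$, and hence $\|F_i-F_{ij}\|_2^2\le\tau(F_i^2-F_{ij}^2)$. Write $\tilde Y_\omega=\sqrt\omega X_i+\tilde Z$. The I-MMSE identity \cite{gsv} states that $\frac{d}{d\omega}I(X_i;\tilde Y_\omega)=\frac12\tr\mmse(X_i\mid\tilde Y_\omega)$. Using it with and without conditioning on $O$,
\begin{align*}
 \eta T\,\tau(F_i^2-F_{ij}^2)&=I(X_i;\tilde Y_\eta)-I(X_i;\tilde Y_\eta\mid O)\\
 &=I(O;\tilde Y_\eta)\le I(O;X_i)\\
 &\le T\sqrt{\gamma_{ij}}\,\|H_{ij}\|_2 .
\end{align*}
The last step uses the Gaussian entropy bound and \eqref{eq:lip}. By the choice of $\gamma$,
\begin{equation}\label{eq:pin}
 \EE_W\|K_jH_{ij}(F_i-F_{ij})\|_1\le\beta\,\EE_W\|H_{ij}\|_2^{3/2}\le\beta .
\end{equation}

By \eqref{eq:K0}, the matrix $\Gamma_{ij}=I-K(S_{ij},2^{-L})$ satisfies $\Gamma_{ij}\succeq\gamma_{ij}H_{ij}F_{ij}^2H_{ij}^*$. As $K_j^2\preceq K_j$, it follows that
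\[ \|K_jH_{ij}F_{ij}\|_2^2\le(b/\gamma)\,\tau(K_j\Gamma_{ij}). \]
At receivers with at least $L^24^L$ links in $\cE'$, use \eqref{eq:K1} and Lemma \ref{lem:many}. At the others, use $\tau(K_j\Gamma_{ij})\le1$. For large $n$ we obtain
\[ \sum_{\cE'}\|K_jH_{ij}F_{ij}\|_2^2\le\frac b\gamma\Big(\frac{18pn^2}L+nL^24^L\Big)\le\beta^2pn^2 . \]
By Cauchy--Schwarz, $\sum_{\cE'}\|K_jH_{ij}F_{ij}\|_1\le2\beta pn^2$. Add \eqref{eq:pin} over $\cE'$, and use $\EE_W\|K_jH_{ij}F_i\|_1\le1$ on $\cE\setminus\cE'$. This gives
\[ \sum_{\cE}\EE_W\|K_jH_{ij}F_i\|_1\le5\beta pn^2. \]
Finally, $\|U_jH_{ij}V_i\|_1\le\eta^{-4}\|K_jH_{ij}F_i\|_1$ by the definition of the projections.
\end{IEEEproof}

\subsection{Three matrix lemmas}

From now on we regard our real matrices as acting on $\mathbb C^D$. After one fixed unitary change of basis, multiplication by any sequence $(z[t])_t$ is the diagonal matrix with entries $z[t]$ and $\overline{z[t]}$. For a constant sequence $z$ we denote this matrix by $[z]$.

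The first lemma lets us replace the cross links by their mean, even though the subspaces depend on the fading.

\begin{lemma}\label{lem:avg}
For $i\ne j$, let $\zeta_{ij}[t]$ be a fixed function of $(\xi_{ij},M_{ij},W_{ij}[t])$ with mean $z$ and finite fourth moment. Let $\zeta_{ij}$ be the corresponding diagonal matrix, and put $\zeta_{ii}=0$. There is a function $e_n$ of the static parameters, independent of $T$ and tending to $0$ in probability, such that
\[ \EE_W\Big|\frac1{n^2}\sum_{i,j}\tau\big(B_j(\zeta_{ij}-[z])C_i\big)\Big|\le e_n \]
whenever the columns of each $B_j$ and the rows of each $C_i$ have length at most $1$. These matrices may depend on the fading.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_l$ be the $n\times n$ matrix formed by the $l$th diagonal entries of the $\zeta_{ij}-[z]$. By Cauchy--Schwarz,
\[ \Big|\sum_{k}\sum_{i,j}B_j(k,l)\Delta_l(i,j)C_i(l,k)\Big|\le n\|\Delta_l\|_{\rm op}. \]
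Averaging over $l$, we can take $e_n=\EE_W\|\Delta_1\|_{\rm op}/n$. The diagonal of $\Delta_1$ has operator norm $|z|$. Its off-diagonal part $\Delta$ has IID centred entries, so $\EE\|\Delta\|_{\rm op}^4\le\EE\tr(\Delta\Delta^*)^2=O(n^3)$. Hence $\EE e_n=O(n^{-1/4})$.
\end{IEEEproof}

The second lemma removes the phases of the direct link.

\begin{lemma}\label{lem:corner}
Let $N$ be diagonal, let $U,V$ be projections, and let $\|F\|_2\le1$. Then for $s\ge0$ and $\nu>0$,
\[ \Lambda(\sqrt s\,UNVF)\le\nu s+\tfrac12\tau\phi_\nu(U|N|U)+\tfrac12\tau\phi_\nu(V|N|V). \]
\end{lemma}

\begin{IEEEproof}
Let $\sigma_k$ be the singular values of $UNV$. Hadamard's inequality in a basis of right singular vectors, followed by \eqref{eq:phi}, bounds the left side by $\nu s+D^{-1}\sum_k\phi_\nu(\sigma_k)$.

Let $\alpha_k$ and $\beta_k$ be the eigenvalues of $U|N|U$ and $V|N|V$, and put all three lists in decreasing order. We can write $UNV=(U|N|^{1/2})\,\Omega\,(|N|^{1/2}V)$ with $\Omega$ unitary. Horn's inequality \cite{bhatia} then gives $\prod_{k\le m}\sigma_k\le\prod_{k\le m}\sqrt{\alpha_k\beta_k}$ for all $m$. By \eqref{eq:phi}, $\phi_\nu(e^x)$ is convex and nondecreasing in $x$. Therefore
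\[ \sum_k\phi_\nu(\sigma_k)\le\sum_k\phi_\nu(\sqrt{\alpha_k\beta_k})\le\sum_k\frac{\phi_\nu(\alpha_k)+\phi_\nu(\beta_k)}2, \]
as required.
\end{IEEEproof}

The third lemma explains why groups of more than two slots do not help. It follows Fiedler's variational approach to $\det(B+C)$ \cite{fiedler}. Since $\phi$ is neither convex nor concave, a second-order argument is also needed.

\begin{lemma}\label{lem:perm}
Let $B,C$ be Hermitian, with eigenvalues $b_k$ and $c_k$. Then there is a permutation $\pi$ such that
\[ \tr\phi_\nu(B+C)\le\sum_k\phi_\nu(b_k+c_{\pi(k)}). \]
\end{lemma}

\begin{IEEEproof}
Scale so that $\nu=1$. By compactness, we may assume that $(B,C)$ maximises the left side among pairs with the given eigenvalues. It suffices to find a commuting maximiser. Split the space into an orthogonal sum of minimal common invariant subspaces, and restrict to one of dimension at least $2$.

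By Schur's lemma, only scalars commute with both $B$ and $C$ there. Consider the map
\[ (X,X')\mapsto e^{\ii X}Be^{-\ii X}+e^{\ii X'}Ce^{-\ii X'} \]
on Hermitian pairs. A Hermitian matrix orthogonal to the range of its derivative at $0$ commutes with both $B$ and $C$. So that range consists of all traceless Hermitian matrices, and the map attains every Hermitian matrix near $B+C$ with the same trace. Thus the eigenvalues $x_k$ of $B+C$ locally maximise $\sum_k\phi(x_k)$ for a fixed sum. In particular, all the $\phi'(x_k)$ are equal.

Suppose their common value is positive, so that every $x_k>1$. The $x_k$ are not all equal, since otherwise $B$ and $C$ would commute. Take two distinct ones, $1/u$ and $1/v$. From $\phi'(1/u)=2(u-u^3)$ we get $u^2+uv+v^2=1$, so $w=uv<\frac13$. Then
\begin{align*}
 \phi''(1/u)+\phi''(1/v)&=6(u^4+v^4)-2(u^2+v^2)\\
 &=2(1-3w)(2+w)>0,
\end{align*}
which contradicts local maximality.

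So the common value is $0$, every $x_k\le1$, and the subspace contributes nothing to the trace. As $\phi\ge0$, we lose nothing by replacing $B,C$ on it with commuting matrices that have the same eigenvalues.
\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
It remains to prove \eqref{eq:box}. The limit of $\Csum/n$ then follows from Section III and the law of large numbers.

Fix $\epsilon>0$. The single-user bound, together with $1+xyz\le(1+x)(1+y)(1+z)$ and Jensen's inequality, gives $r_j\le\log(1+\SNR_j)+2\log2$. So we can choose $s_0$ such that, with probability tending to $1$, the users with $\SNR_j>s_0$ have total rate at most $\epsilon n$.

Choose $\eta$ with $2\eta(1+\sqrt{s_0})\le\epsilon$, and apply Lemma \ref{lem:linear} with a small $\delta$. For any achievable $\mathbf r$, Fano's inequality and \eqref{eq:rate} provide a code for which
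\begin{equation}\label{eq:fano}
 r_j\le\EE_W\Lambda(U_jG_jV_jF_j)+2\epsilon\quad\text{if }\SNR_j\le s_0 .
\end{equation}
Up to this point we have not used the assumption on $M$.

We next find one subspace that serves all users. If $M$ is supported on a line through $0$, rotate the outputs so that $M$ is real, and put $\mathcal Z=\{1\}$. Otherwise put $\mathcal Z=\{1,\ii\}$. For each $z\in\mathcal Z$ there is a real linear functional $f_z$ with $\EE[f_z(M)M]=z$, because the range of the second moment matrix of $M\in\RR^2$ is the span of its support. Apply Lemma \ref{lem:avg} with
\[ \zeta_{ij}[t]=p^{-1}\mathbf 1\{\xi_{ij}\in\cI\}f_z(M_{ij})H_{ij}[t], \]
which has mean $z$, and with $B_j=U_j$ and $C_i=V_i[z]^*$. Write $\bar U,\bar V$ for the averages of the $U_j$ and $V_j$. By \eqref{eq:leak},
\[ \EE_W\tau\big(\bar U[z]\bar V[z]^*\big)\le\delta\,\|f_z(M)\|_\infty+e_n . \]

Let $\tilde V=\sum_{z\in\mathcal Z}[z]\bar V[z]^*$, and fix $\theta>0$. For small $\delta$ and large $n$, with probability at least $1-2\delta$, every code has $\EE_W\tau(\bar U\tilde V)\le\theta^2$. Let $\Pi$ be the spectral projection of $\tilde V$ for $(\theta,\infty)$. Then $\EE_W\tau(\bar U\Pi)\le\theta$ and $\tau(\Pi^\perp\bar V)\le\theta$. A contraction $B$ has $\|B\|_4^4\le\|B\|_2^2$, so
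\begin{equation}\label{eq:common}
 \frac1n\sum_j\EE_W\|U_j\Pi\|_4^4\le\theta,\quad
 \frac1n\sum_j\|\Pi^\perp V_j\|_4^4\le\theta .
\end{equation}

By construction $\tilde V$, and hence $\Pi$, commutes with every $[M_{jj}]$. This is where the static part disappears: if $N_j$ is the matrix of multiplication by $(W_{jj}[t])_t$, then $\Pi^\perp H_{jj}\Pi=\Pi^\perp N_j\Pi$. Consequently
\begin{multline*}
 U_jH_{jj}V_j=U_j\Pi^\perp N_j\Pi V_j\\
 +U_j\Pi H_{jj}V_j+U_j\Pi^\perp H_{jj}\Pi^\perp V_j .
\end{multline*}
Let $s=\SNR_j\le s_0$. Dropping a projection on the left cannot decrease $\Lambda$, so \eqref{eq:lip} gives
\begin{multline}\label{eq:split}
 \Lambda(U_jG_jV_jF_j)\le\Lambda(\sqrt s\,\Pi^\perp N_j\Pi V_jF_j)\\
 +\sqrt{s_0}\,\big(\|U_j\Pi\|_4+\|\Pi^\perp V_j\|_4\big)\|H_{jj}\|_4 .
\end{multline}
By \eqref{eq:common} and H\"older's inequality, the last term has mean at most $2\sqrt{s_0}\,\theta^{1/4}$ over $j$ and the fading. We choose $\theta$ to make this at most $\epsilon$.

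For the first term, let $J=2\Pi-I$, which is unitary. We have
\[ \Pi|N_j|\Pi+\Pi^\perp|N_j|\Pi^\perp=\tfrac12|N_j|+\tfrac12J|N_j|J . \]
Let $w_1,\dots,w_D$ be the diagonal entries of $|N_j|$. Since $\phi_\nu(0)=0$, Lemmas \ref{lem:corner} and \ref{lem:perm} bound the first term of \eqref{eq:split} by
\[ \nu s+\frac1{2D}\sum_k\phi_\nu\Big(\frac{w_k+w_{\pi(k)}}2\Big), \]
where $\pi$ depends on the fading. If $k$ is uniform and independent of the fading, then both $w_k$ and $w_{\pi(k)}$ have the law of $|W|$, so they form a pairing. Take $\EE_W$ and then the infimum over $\nu$. By \eqref{eq:dual}, the first term of \eqref{eq:split} has mean at most $c(s)$.

Together with \eqref{eq:fano}, this bounds the left side of \eqref{eq:box} by $4\epsilon$, with probability at least $1-2\delta-o(1)$. Both $\epsilon$ and $\delta$ can be taken arbitrarily small.
\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:zero}}

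When $M=0$ the cross links have mean zero, and the argument above yields no common subspace. We average their moduli instead.

\begin{IEEEproof}
Begin as before, up to \eqref{eq:fano}. Write $u_{jk}=U_j(k,k)$ and $v_{ik}=V_i(k,k)$. We first show that $u_{jk}+v_{jk}$ rarely exceeds $1$ by much.

Fix $x,y\in(0,1]$ with $x+y>1$. Let $\alpha_{jk}=\mathbf 1\{u_{jk}\ge x\}$ and $\beta_{ik}=\mathbf 1\{v_{ik}\ge y\}$, with averages $\bar\alpha_k$ and $\bar\beta_k$ over the users. Define
\[ B_j(k,l)=\alpha_{jk}|U_j(k,l)|,\quad C_i(l,k)=\pm\beta_{ik}|V_i(l,k)|, \]
with the plus sign exactly when $l=k$. The triangle inequality, applied to each diagonal entry of $U_jH_{ij}V_i$, gives
\[ \tau(B_j|H_{ij}|C_i)\le\|U_jH_{ij}V_i\|_1 . \]
Since $U_j$ is a projection, $\sum_{l\ne k}|U_j(k,l)|^2=u_{jk}(1-u_{jk})$, and likewise for $V_i$. So Cauchy--Schwarz gives
\[ \tau(B_jC_i)\ge\frac\rho D\sum_k\alpha_{jk}\beta_{ik}, \]
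where $\rho=\sqrt{xy}\big(\sqrt{xy}-\sqrt{(1-x)(1-y)}\big)>0$.

Use Lemma \ref{lem:avg} with $\zeta_{ij}[t]=p^{-1}\mathbf 1\{\xi_{ij}\in\cI\}|W_{ij}[t]|$, which has mean $\mu$. With \eqref{eq:leak} this yields
\[ \EE_W\frac1D\sum_k\bar\alpha_k\bar\beta_k\le\frac{\delta+e_n}{\mu\rho}. \]
Now $n^{-1}\sum_j\alpha_{jk}\beta_{jk}\le(\bar\alpha_k\bar\beta_k)^{1/2}$. Hence the expected fraction of pairs $(j,k)$ with $u_{jk}\ge x$ and $v_{jk}\ge y$ is at most $((\delta+e_n)/(\mu\rho))^{1/2}$.

Fix $\theta>0$, and put $d_{jk}=(u_{jk}+v_{jk}-1)^+\le1$. If $d_{jk}>2\theta$, then $(j,k)$ is such a pair for some multiples $x,y$ of $\theta$, and there are only finitely many choices of these. So for small $\delta$ and large $n$, with probability at least $1-2\delta$, every code satisfies
\begin{equation}\label{eq:diag}
 \frac1{nD}\sum_{j,k}\EE_W\,d_{jk}^2\le5\theta^2 .
\end{equation}

The function $c^*$ is a finite-valued infimum of affine functions, so it is continuous on $[0,s_0]$. By compactness, a finite family of pairs $(\nu,\psi)$ attains \eqref{eq:cstar} to within $\epsilon$ throughout that interval. Give each user with $\SNR_j\le s_0$ a suitable pair, and let $w_k$ be the diagonal entries of $|H_{jj}|$. Jensen's inequality, applied to each eigenvector of $V_j|H_{jj}|V_j$ in the range of $V_j$, gives
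\[ \tr\phi_\nu(V_j|H_{jj}|V_j)\le\sum_kv_{jk}\psi(w_k), \]
and the same holds for $U_j$. By Lemma \ref{lem:corner} and $\psi\ge0$,
\begin{multline*}
 \EE_W\Lambda(U_jG_jV_jF_j)\le c^*(\SNR_j)+\epsilon\\
 +\frac1{2D}\sum_k\EE_W\big[d_{jk}\psi(w_k)\big].
\end{multline*}
The family does not depend on $\theta$, and each $\psi(|W|)$ is square-integrable. By \eqref{eq:diag} and Cauchy--Schwarz, the last term therefore sums to at most $\epsilon n$ over these users when $\theta$ is small. With \eqref{eq:fano}, this proves \eqref{eq:box} for $c^*$.

The statement on Rayleigh fading now follows from Section III, Lemma \ref{lem:eval} and the law of large numbers.
\end{IEEEproof}

\section{Conclusion}

For shadowed networks whose fading has a static part, the limit of Theorem \ref{thm:ajp} is replaced by $\EE\,c(\SNR)$. Pairing slots and water-filling is then asymptotically optimal at every SNR. Neither lattice codes nor alignment over longer groups of slots can improve the per-user rate in the limit.

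Two questions remain open. First, when $M=0$ we have only the bounds $c$ and $c^*$. They agree if $|W|=\sigma$ is constant, as one sees by taking $\psi(x)=\phi_\nu(\sigma)+\nu^{-1/2}(x-\sigma)^+$. By Lemma \ref{lem:eval} they also agree for $s\mu^2\ge8$ if the law of $|W|$ is symmetric about its mean, since a pairing with $A=\mu$ then exists. We have not closed the gap for Rayleigh fading.

Second, the converse relies on arbitrarily weak links, and needs very large $n$. We do not know whether Theorem \ref{thm:main} holds for nodes in a bounded region without shadowing.

\begin{thebibliography}{12}

\bibitem{jafar} S. A. Jafar, ``The ergodic capacity of phase-fading interference networks,'' \emph{IEEE Trans. Inf. Theory}, 2011. arXiv:0902.0838.

\bibitem{ajp} M. Aldridge, O. Johnson and R. Piechocki, ``Asymptotic sum-capacity of random Gaussian interference networks using interference alignment,'' 2010. arXiv:1002.0235.

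\bibitem{nazer} B. Nazer, M. Gastpar, S. A. Jafar and S. Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, 2012. arXiv:0901.4379.

\bibitem{geng} C. Geng and S. A. Jafar, ``On optimal ergodic interference alignment,'' in \emph{Proc. IEEE GLOBECOM}, 2012.

\bibitem{jap} O. Johnson, M. Aldridge and R. Piechocki, ``Interference alignment-based sum capacity bounds for random dense Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, 2011. arXiv:0907.5165.

\bibitem{jeon} S.-W. Jeon, C.-Y. Wang and M. Gastpar, ``Approximate ergodic capacity of a class of fading 2-user 2-hop networks,'' 2012. arXiv:1210.2182.

\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{jb} O. Johnson and A. Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, 2004.

\bibitem{hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, 2014.

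\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, 2008.

\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.

\bibitem{fiedler} M. Fiedler, ``Bounds for the determinant of the sum of Hermitian matrices,'' \emph{Proc. Amer. Math. Soc.}, 1971.

\end{thebibliography}

\end{document}
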